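\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{introthm}{Theorem}
\newtheorem{introprop}{Proposition}
\newtheorem{introcor}{Corollary}
\renewcommand{\theintrothm}{\Alph{introthm}}
\renewcommand{\theintroprop}{\Alph{introprop}}
\renewcommand{\theintrocor}{\Alph{introcor}}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[subsection]
\newtheorem*{rmk}{Remark}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\cq}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\tv}[1]{\|#1\|_{\mathsf{TV}}}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
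\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}

\title{\sffamily Multicoloured Hardcore Model: A Spectral-Gap Identity\\
for $p\le K/(K+5)$ and Degree-Local Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the multicoloured hardcore dynamics, a vertex $v$ which updates gives up its colour. With probability $p_v$, it then proposes one of $K$ colours at random, and takes it if no neighbour holds it. The chain is not reversible in general, and no formula for its equilibrium distribution is known.

We determine its spectral gap exactly, provided that $p_v\le K/(K+5)$ for all $v$. On every graph, and for all update rates, the gap \emph{equals} that of Glauber dynamics for the ordinary hardcore model with fugacities $p_v/(K-p_v)$. This is a non-reversible counterpart of Aldous' spectral-gap identity for the interchange process. It holds on both sides of every phase transition.

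We also prove a degree-local mixing bound predicted by Olesker-Taylor, who introduced the dynamics. Suppose that the update rates are proportional to the degrees, with average $1$. Suppose also that each $p_v$ is a fixed factor below both $1$ and the uniqueness threshold for its \emph{own} degree $d_v$, which is roughly $eK/d_v$. Then, the mixing time on $n$ vertices is $O((\bar d/\delta)\log n)$, where $\bar d$ and $\delta$ are the average and minimum degrees. The constant depends on neither $K$ nor the graph.
\end{abstract}

{\small
\begin{quote}
\emph{Keywords:} spectral gap, mixing time, hardcore model, non-reversible Markov chains, entropy

\emph{MSC 2020 subject classifications:} 60J27; 60K35, 82C20; 68M20
\end{quote}}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction and Main Results}

Olesker-Taylor \cite{OT} introduced the multicoloured hardcore dynamics as a decentralised way of sharing $K$ channels, or \emph{colours}, amongst the vertices of an interference graph. A vertex never learns which colours are free. It asks for one blindly, and falls silent if the request fails.

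This rule is easy to implement, but it destroys reversibility, already on a single edge with two colours and unequal activation probabilities. So, the modern theory of Glauber dynamics, which starts from an explicit Gibbs measure, does not apply. The analysis in \cite{OT} is by path coupling, and stops a factor of about $e$ short of the threshold predicted there.

Our main result is that the $K$-colour chain relaxes \emph{exactly} as fast as a reversible one-colour chain, on every graph, unless some activation probability exceeds $K/(K+5)$. Our second result gives logarithmic mixing up to the predicted threshold, imposed vertex by vertex, for degree-proportional update rates and activation probabilities bounded away from $1$.

\subsection{Spectral Gap}

Let $G=(V,E)$ be a graph with $n$ vertices, and let $K\in\mathbb N$. Write $[K]\cq\{1,\dots,K\}$ and $[K]_0\cq[K]\cup\{0\}$. The value $0$ means `inactive'.

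\begin{defn}[Multicoloured Dynamics]
Let $\Omega$ be the set of $\omega\in[K]_0^V$ for which the \emph{colour class} $I_k(\omega)\cq\{v\mid\omega_v=k\}$ is an independent set for every $k\in[K]$. Let $\lambda\in(0,\infty)^V$ and $p\in(0,1)^V$. The continuous-time chain $X=(X^t)_{t\ge0}$ on $\Omega$ updates each vertex $v$ at rate $\lambda_v$, as follows.
\begin{itemize}
\item With probability $p_v$, a uniform colour $k\in[K]$ is proposed. Otherwise, nothing is proposed.
\item If $k$ is proposed and no neighbour of $v$ has colour $k$, then $v$ takes colour $k$. In every other case, $v$ becomes inactive.
\end{itemize}
The chain is irreducible. Write $\cL$ for its generator and $\pi$ for its equilibrium distribution.
\end{defn}

\begin{defn}[Spectral Gap and Mixing Time]
The \emph{spectral gap}, written $\gap(\cL)$, is the least real part of a non-zero eigenvalue of $-\cL$. Let
\[
\dtv(t)\cq\max_{x\in\Omega}\tv{\PP_x[X^t\in\cdot]-\pi}
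\quad\text{and}\quad
\tmix(\eps)\cq\inf\{t\ge0\mid\dtv(t)\le\eps\}.
\]
\end{defn}

\begin{defn}[One-Colour Dynamics]
Let $q_v\cq p_v/K$ and $z_v\cq q_v/(1-q_v)$. Let $\cI$ be the collection of independent sets of $G$. The \emph{hardcore measure} with fugacities $z$ is given by $\mu(\sigma)\propto\prod_{v\in\sigma}z_v$ for $\sigma\in\cI$. Its \emph{Glauber dynamics} resamples the state of $v$, given the rest, at rate $\lambda_v$. This chain is reversible, with spectral gap
\[
\gamma\cq\min_{f\text{ non-constant}}\frac{\cE(f)}{\Var_\mu(f)}
\quad\text{where}\quad
\cE(f)\cq\sum_{v\in V}\lambda_v\,\mu\bigl(\Var_\mu(f\mid\sigma\setminus\{v\})\bigr).
\]
\end{defn}

\begin{introthm}[Spectral-Gap Identity]\label{thm:gap}
Let $G$, $K$ and $\lambda$ be arbitrary. Suppose that
\[
p_v\le K/(K+5)\quad\text{for all}\quad v\in V.
\]
Then,
\[
\gap(\cL)=\gamma.
\]
Moreover, writing $p_{\min}\cq\min_vp_v$,
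\[
\tfrac12e^{-\gamma t}\le\dtv(t)\le\bigl(15K/\sqrt{p_{\min}}\bigr)^ne^{-\gamma t}
\quad\text{for all}\quad t\ge0.
\]
\end{introthm}

The hypothesis does not involve the graph, and it allows $p_v=1-5/K$. It covers, eg, the simulations of \cite{OT}, in which $K=10$ and $p_v\le\frac12$.

\begin{rmk}[Content of the Identity]
Each colour class, viewed alone, is exactly the one-colour dynamics; see Lemma~\ref{lem:class}. This gives $\gap(\cL)\le\gamma$. The difficulty is the reverse inequality. The $K$ classes share their clocks and compete for proposals, and coupled copies of a fast chain can be arbitrarily slow. For instance, two walks on a cycle which use the same steps never forget their separation. The theorem says that no joint observable of the colours is slower than the slowest observable of a single colour.
\end{rmk}

The spectral gap of a non-reversible chain can be a poor guide to its behaviour at finite times. Here, the bound on $\dtv$ has the form familiar from reversible chains. Further, local events decorrelate at rate $\gamma$, with a prefactor which does not depend on the size of the network.

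\begin{introprop}[Decorrelation]\label{prop:local}
Suppose that $p_v\le K/(K+5)$ for all $v\in V$, and that $X^0\sim\pi$. Let $A,A'\subseteq\Omega$, with $A'$ determined by the colours of $r$ given vertices. Then,
\[
\bigl|\PP[X^0\in A,\,X^t\in A']-\pi(A)\pi(A')\bigr|\le(9\sqrt K)^re^{-\gamma t}
\quad\text{for all}\quad t\ge0.
\]
\end{introprop}

The operator of a network is free to choose the update rates. Since $\gamma$ is a minimum of linear functions of $\lambda$ with non-negative coefficients, this choice becomes a convex problem.

\begin{introcor}[Choice of Rates]
Suppose that $p_v\le K/(K+5)$ for all $v\in V$. Then, $\gap(\cL)$ is concave in $\lambda$ and non-decreasing in each $\lambda_v$. It depends on $p$ and $K$ only through $p/K$.
\end{introcor}

\subsection{Degree-Local Mixing}

Now, suppose that $G$ has no isolated vertices. Let $d_v$ be the degree of $v$, and let $\delta$, $\bar d$ and $\Delta$ be the minimum, average and maximum degrees. It is shown in \cite[Corollary~A]{OT} that
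\begin{equation}\label{eq:OT}
\tmix(\eps)\le3(\bar d/\delta)\log(2n/\eps)
\quad\text{if}\quad
\lambda_v=d_v/\bar d
\ \text{ and }\
p_v\le\tfrac23K/d_v
\ \text{ for all }v.
\end{equation}
The prediction made there is that fast mixing persists for $p_v\le(1-\eta)eK/d_v$. The constant $e$ comes from the large-degree form of the uniqueness threshold of the regular tree. We use its exact form.

\begin{defn}[Local Threshold]
Let $q_c(1)\cq q_c(2)\cq1$ and
\[
q_c(d)\cq\frac{(d-1)^{d-1}}{(d-1)^{d-1}+(d-2)^d}=\frac{e+O(1/d)}{d}
\quad\text{for}\quad d\ge3.
\]
\end{defn}

\begin{introthm}[Degree-Local Mixing]\label{thm:mix}
For each $\eta\in(0,1)$, there is a constant $C_\eta$ with the following property. Let $G$ have no isolated vertices, and let $K\in\mathbb N$. Suppose that
\[
\lambda_v=d_v/\bar d
\quad\text{and}\quad
p_v\le(1-\eta)\min\{Kq_c(d_v),1\}
\quad\text{for all}\quad v\in V.
\]
Then,
\[
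\tmix(\eps)\le C_\eta(\bar d/\delta)\log(2n/\eps)
\quad\text{for all}\quad\eps\in(0,1).
\]
\end{introthm}

The threshold $q_c(d)$ cannot be raised for any $d\ge3$. Slightly above it, the one-colour dynamics takes exponential time to mix on almost all $d$-regular bipartite graphs \cite{MWW}, and this dynamics is a projection of $X$.

The proof rests on a new inequality for the ordinary hardcore model. For a distribution $\rho$ on $\cI$, let $H(\rho\mid\mu)$ be the relative entropy. Let $H_v(\rho\mid\mu)$ be the $\rho$-average of the relative entropy between the laws of $\one{v\in\sigma}$ under $\rho$ and under $\mu$, given $\sigma\setminus\{v\}$.

\begin{introprop}[Degree-Weighted Tensorisation]\label{prop:ent}
Let $\eta\in(0,1)$, and let $G$ have no isolated vertices. Suppose that $q_v\le(1-\eta)q_c(d_v)$ for all $v\in V$. Then, for a constant $C_\eta$ depending only on $\eta$,
\[
H(\rho\mid\mu)\le C_\eta\sum_{v\in V}\frac{d_v}{\delta}\,H_v(\rho\mid\mu)
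\quad\text{for all distributions $\rho$ on $\cI$.}
\]
\end{introprop}

\begin{rmk}[The Weights]
Take a star with $d$ leaves and $q_v=1/(2d_v)$, and let $\rho$ be the point mass at the set containing only the centre. Then, $H(\rho\mid\mu)\ge d\log2$. On the other hand, $H_v(\rho\mid\mu)$ is $\log(2d)$ at the centre and $0$ at each leaf. So, the weight of the centre is optimal up to a logarithm. This gives a rigorous reason for the heuristic $\lambda_v\propto d_v$ of \cite{OT}.
\end{rmk}

\section{Motivation and Related Work}

\subsection*{-- Many Channels versus One}

The dynamics was designed for fibreoptic routing and for wireless networks with several frequencies. Much more is known about a single frequency, where random access is the hardcore model. Within its range, Theorem~\ref{thm:gap} transfers every upper or lower bound on the one-colour gap to $K$ colours, with no loss.

This includes bounds far outside the uniqueness regime. For example, with unit rates and a common fugacity at most $1$, the one-colour gap is bounded below by a universal constant on all trees \cite{EHSV}. On random $\Delta$-regular graphs, the one-colour dynamics mixes rapidly up to fugacities of order $\Delta^{-1/2}$ \cite{CCCYZ}.

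\subsection*{-- Spectral-Gap Identities}

Aldous conjectured that the interchange process on any weighted graph has the same gap as one of its particles. Caputo, Liggett and Richthammer \cite{CLR} proved this. Recent identities of the same kind concern coloured interchange processes \cite{Z} and stochastic exchange models \cite{CQS}. These results are for reversible chains. In ours, each `particle' is a whole spin system, and the joint chain has no usable Dirichlet form.

Instead, we test a signed measure against products of one-colour functions, and study a product which maximises the result. One ingredient is a special case of the inequality of Carlen, Lieb and Loss \cite{CLL} for permanents.

In statistical language, the colour classes are antithetically coupled Gibbs samplers, as studied in \cite{FGR,CM}. Hardcore dynamics on a single colour class also appear in recent work of Yang \cite{Y} on the reversible Glauber dynamics for proper colourings.

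\subsection*{-- Mixing up to Uniqueness}

Weitz \cite{W} showed that correlations in the hardcore model decay on all graphs of maximum degree $\Delta$ below the threshold of the $\Delta$-regular tree. In that regime, Glauber dynamics mixes in polynomial time \cite{ALO}. Optimal bounds were obtained for bounded $\Delta$ in \cite{CLV}, through approximate tensorisation of entropy, and for all $\Delta$ in \cite{CFYZ22,CE}. These results compare the fugacity with the threshold for the \emph{maximum} degree. Under a local condition, the total fugacity around a vertex is unbounded, and the star above shows that unweighted tensorisation fails.

Our proof of Proposition~\ref{prop:ent} uses Weitz's recursion with the potential of \cite{LLY}, in a mean-square form in the spirit of \cite{SSSY}. Running the recursion on Lipschitz functions is close to the coupling-independence arguments of \cite{CF}. The thinning that we use is the field dynamics of \cite{CFYZ21}, or the negative-fields localisation of \cite{CE}. The new step is to thin one scale of degrees at a time.

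\subsection*{-- Notation}

\begin{itemize}
\item Multicoloured configurations are denoted $\omega\in\Omega$, and independent sets $\sigma\in\cI$.
\item The event that no neighbour of $v$ lies in $\sigma$ is $U_v$. So, $\mu(v\in\sigma\mid\sigma\setminus\{v\})=q_v\one{U_v}$.
\item For real functions on $\cI$, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2(\mu)$.
\item The kernel of one update of $X$ at $v$ is $P_v$. So, $\cL=\sum_v\lambda_v(P_v-\mathrm{Id})$.
\item The relative entropy of a Bernoulli($a$) law with respect to a Bernoulli($b$) law is $\kl(a,b)$.
\end{itemize}

\section{Proofs of Main Theorems}

Both proofs start from the following observation.

\begin{lem}[Colour Classes]\label{lem:class}
For each $k\in[K]$, the process $(I_k(X^t))_{t\ge0}$ is the Glauber dynamics for $\mu$ with rates $\lambda$. In particular, $I_k$ has law $\mu$ under $\pi$.
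\end{lem}

\begin{proof}
After an update at $v$, this vertex has colour $k$ if and only if $k$ was proposed and no neighbour lies in $I_k$. The proposal is $k$ with probability $q_v$, whatever the current configuration.
\end{proof}

\subsection{Spectral Gap}

For a non-empty set $S\subseteq[K]$ and functions $f_k\colon\cI\to\mathbb R$, write $\bigotimes_{k\in S}f_k$ for the function $\omega\mapsto\prod_{k\in S}f_k(I_k(\omega))$ on $\Omega$. For a real signed measure $T$ on $\Omega$, define
\[
\|T\|_S\cq\max\Bigl\{T\Bigl(\bigotimes_{k\in S}f_k\Bigr)\Bigm|\|f_k\|=1\text{ for all }k\in S\Bigr\}
\quad\text{and}\quad
\|T\|_\star\cq\max_{S\ne\emptyset}\,4^{-|S|}\|T\|_S.
\]
The indicator of a single configuration is such a product, so $\|\cdot\|_\star$ is a norm. We show that it contracts at rate $\gamma$ on measures of total mass zero.

First, we need an elementary inequality. It is a case of the main result of \cite{CLL}, but it has a short direct proof.

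\begin{lem}\label{lem:perm}
Let $m\ge2$ and $x_1,\dots,x_m,y_1,\dots,y_m\ge0$. Then,
\[
\frac1m\sum_{j=1}^mx_j\prod_{k\ne j}y_k\le\prod_{k=1}^m\Bigl(\tfrac1mx_k^2+\tfrac{m-1}my_k^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
By continuity and homogeneity, we may take $y_k=1$ for all $k$. Relabel so that $x_k\ge1$ exactly when $k\le r$. If numbers $u_k\ge-1$ all have the same sign, then $\prod_k(1+u_k)\ge1+\sum_ku_k$. Apply this to $u_k\cq(x_k^2-1)/m$, separately for $k\le r$ and for $k>r$. The square of the right-hand side is then at least
\[
\frac1{m^2}\Bigl(\sum_{k\le r}x_k^2+m-r\Bigr)\Bigl(r+\sum_{k>r}x_k^2\Bigr).
\]
By Cauchy--Schwarz, this is at least $(\frac1m\sum_kx_k)^2$.
\end{proof}

The next lemma is the heart of the proof. Let $z\cq\max_vz_v$, and set
\[
c_1\cq1,\qquad c_2\cq1-\sqrt z\qquad\text{and}\qquad c_m\cq\tfrac12\bigl(1-(m-1)z\bigr)\quad\text{for}\quad m\ge3.
\]

\begin{lem}[Maximum Principle]\label{lem:max}
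Let $S\subseteq[K]$ have size $m\ge1$, and let $T$ be a signed measure with $\|T\|_S=1$. Let $F=\bigotimes_{k\in S}f_k$ attain the maximum defining $\|T\|_S$. Then,
\begin{equation}\label{eq:first}
T\Bigl(g\otimes\bigotimes_{i\ne k}f_i\Bigr)=\langle g,f_k\rangle
\quad\text{for all }k\in S\text{ and }g\in L^2(\mu),
\end{equation}
where $g$ is in position $k$. Moreover,
\[
T(\cL F)\le-c_m\sum_{k\in S}\cE(f_k).
\]
\end{lem}

\begin{proof}
The left-hand side of \eqref{eq:first} is a linear functional of $g$. It has norm at most $1$, and it equals $1$ at the unit vector $f_k$. This forces \eqref{eq:first}.

Fix $v\in V$. For $f\colon\cI\to\mathbb R$, let $\nabla f(\sigma)\cq f(\sigma\cup\{v\})-f(\sigma\setminus\{v\})$ on $U_v$, and $\nabla f\cq0$ off $U_v$. Define
\[
\sD f\cq\one{v\in\sigma}\nabla f,\qquad\sB f\cq q_v\nabla f\qquad\text{and}\qquad\sN f\cq\sD f-\sB f.
\]
Then, $(f-\sD f)(\sigma)=f(\sigma\setminus\{v\})$ and $\sN f=f-\mu(f\mid\sigma\setminus\{v\})$. So, $\sN$ is an orthogonal projection. Put
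\[
w_k\cq\|\sN f_k\|^2=\langle\sN f_k,f_k\rangle=q_v(1-q_v)\|\nabla f_k\|^2
\quad\text{and}\quad
w\cq\sum_{k\in S}w_k.
\]
The contribution of $v$ to $\cE(f_k)$ is $\lambda_vw_k$. Hence, it suffices to prove that
\begin{equation}\label{eq:goal}
T(P_vF)\le1-c_mw.
\end{equation}
Since $\nabla f_k$ does not depend on the state of $v$, we have
\begin{equation}\label{eq:norms}
\|\sB f_k\|^2=z_vw_k,\qquad
\|\sD f_k\|^2=\frac{w_k}{1-q_v}\qquad\text{and}\qquad
\|\one{v\notin\sigma}\sB f_k\|^2=q_vw_k.
\end{equation}

We embed the update in a one-parameter family. For $s\in\mathbb R$, let
\[
F_s\cq\bigotimes_{k\in S}(f_k-s\sD f_k)+s\sum_{j\in S}\sB f_j\otimes\bigotimes_{k\ne j}(f_k-s\sD f_k).
\]
An update removes $v$ from every colour class. It then offers $v$ to at most one class, each being chosen with probability $q_v$. Hence, $P_vF=F_1$.

Now, $(\sD f_k)(I_k(\omega))$ vanishes unless $\omega_v=k$. A vertex has only one colour, so any product with two $\sD$-factors is identically zero on $\Omega$. Therefore, $F_s$ is \emph{quadratic} in $s$, however large $m$ is. By \eqref{eq:first},
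\begin{equation}\label{eq:quad}
T(F_s)=1-sw+s^2\chi
\quad\text{where}\quad
\chi\cq-\sum_{j\ne k}T\Bigl(\sB f_j\otimes\sD f_k\otimes\bigotimes_{i\ne j,k}f_i\Bigr),
\end{equation}
the sum being over ordered pairs. So, \eqref{eq:goal} is the statement that $\chi\le(1-c_m)w$.

If $m=1$, then $\chi=0$. Next, let $m=2$. Where $\sD f_k$ is non-zero, $v$ does not have colour $j$. So, we may replace $\sB f_j$ by $\one{v\notin\sigma}\sB f_j$ in $\chi$. Writing $S=\{j,k\}$ and using \eqref{eq:norms},
\[
\chi\le2\sqrt{z_vw_jw_k}\le\sqrt z\,w.
\]

For $m\ge3$, we evaluate the quadratic at a different value of $s$. Rewrite $F_s$ as an average of products:
\[
F_s=\frac1m\sum_{j\in S}(f_j-s\sD f_j+sm\sB f_j)\otimes\bigotimes_{k\ne j}(f_k-s\sD f_k).
\]
Let $x_k\cq\|f_k-s\sD f_k+sm\sB f_k\|$ and $y_k\cq\|f_k-s\sD f_k\|$. Since $\|T\|_S=1$, we have $T(F_s)\le\frac1m\sum_jx_j\prod_{k\ne j}y_k$. The two vectors defining $x_k$ and $y_k$, taken with weights $\frac1m$ and $\frac{m-1}m$, have mean $f_k-s\sN f_k$. Splitting into mean and variance,
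\[
\tfrac1mx_k^2+\tfrac{m-1}my_k^2
=\|f_k-s\sN f_k\|^2+s^2(m-1)\|\sB f_k\|^2
\le1-2sw_k+s^2\bigl(1+(m-1)z\bigr)w_k.
\]
Choose $s\cq2/(1+(m-1)z)$. The right-hand side is then $1$ for every $k$, so Lemma~\ref{lem:perm} gives $T(F_s)\le1$. By \eqref{eq:quad},
\[
\chi\le w/s=\tfrac12\bigl(1+(m-1)z\bigr)w=(1-c_m)w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The hypothesis says that $z\le1/(K+4)$. So, if $K\ge2$, then $2c_2\ge2(1-1/\sqrt6)>\frac{16}{15}$. Also, $mc_m\ge\frac{5m}{2(m+4)}\ge\frac{15}{14}>\frac{16}{15}$ for $3\le m\le K$. That is,
\begin{equation}\label{eq:cm}
\tfrac{15}{16}\,mc_m\ge1\quad\text{for}\quad2\le m\le K.
\end{equation}

\emph{Contraction.} Let $T\ne0$ have total mass zero. Let $S$ and $F=\bigotimes_{k\in S}f_k$ attain $\|T\|_\star$, and write $m\cq|S|$. We claim that
\begin{equation}\label{eq:drift}
T(\cL F)\le-\gamma\,T(F).
\end{equation}
Rescale so that $T(F)=\|T\|_S=1$, and take $g=1$ in \eqref{eq:first}. If $m=1$, then this gives $\mu(f_k)=T(\Omega)=0$, so $\cE(f_k)\ge\gamma$. If $m\ge2$, then the choice of $S$ gives
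\[
|\mu(f_k)|\le\|T\|_{S\setminus\{k\}}\le\tfrac14,
\quad\text{so}\quad
\cE(f_k)\ge\gamma\Var_\mu(f_k)\ge\tfrac{15}{16}\gamma.
\]
In either case, \eqref{eq:drift} follows from Lemma~\ref{lem:max} and \eqref{eq:cm}.

Let $T_t\cq Te^{t\cL}$. The function $t\mapsto\|T_t\|_\star$ is locally Lipschitz, and it is the maximum of the smooth functions $t\mapsto4^{-|S|}T_t(F)$. Wherever it is differentiable, its derivative is that of any function attaining the maximum. By \eqref{eq:drift}, this derivative is at most $-\gamma\|T_t\|_\star$. Hence,
\begin{equation}\label{eq:contract}
\|Te^{t\cL}\|_\star\le e^{-\gamma t}\|T\|_\star
\quad\text{whenever}\quad T(\Omega)=0.
\end{equation}

\emph{The identity.} A left eigenvector of $\cL$ with non-zero eigenvalue has total mass zero. Applying \eqref{eq:contract} to its real and imaginary parts shows that $\gap(\cL)\ge\gamma$. Conversely, let $f$ be a one-colour eigenfunction with eigenvalue $-\gamma$. By Lemma~\ref{lem:class}, $f\circ I_1$ is a non-zero eigenfunction of $\cL$ with the same eigenvalue. So, $\gap(\cL)=\gamma$. Starting $X$ where $|f\circ I_1|$ is largest also gives $\dtv(t)\ge\frac12e^{-\gamma t}$.

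\emph{Total variation.} Let $J\subseteq V$. For $x,y\in[K]_0^J$, write $x\preceq y$ if $x_v\in\{0,y_v\}$ for all $v\in J$. Let $|y|$ be the number of non-zero entries of $y$. By inclusion--exclusion,
\[
\one{\omega|_J=x}=\sum_{y\succeq x}(-1)^{|y|-|x|}\,\one{\omega|_J\succeq y}.
\]
The indicator on the right is a product over the at most $|y|$ colours used by $y$. The factor for colour $k$ is $\one{I_k(y)\subseteq\sigma}$, whose norm is at most $\prod_{v:y_v=k}\sqrt{q_v}$. Each $y$ lies above $2^{|y|}$ choices of $x$. So, if $T(\Omega)=0$, then
\begin{equation}\label{eq:l1}
\sum_{x\in[K]_0^J}\bigl|T(\omega|_J=x)\bigr|
\le\|T\|_\star\sum_y\prod_{v:y_v\ne0}8\sqrt{q_v}
=\|T\|_\star\prod_{v\in J}\bigl(1+8K\sqrt{q_v}\bigr).
\end{equation}

It remains to bound the initial norm. The normalising constant $Z$ of $\mu$ satisfies $Z^K\le\prod_v(1+z_v)^K\le e^n$. Hence, $\prod_{k\in[K]}\mu(I_k(\omega))\ge\prod_v(q_v/e)$ for all $\omega\in\Omega$. A unit vector $f$ satisfies $|f(\sigma)|\le\mu(\sigma)^{-1/2}$. So, if $T$ is a difference of two distributions, then $\|T\|_\star\le\prod_v\sqrt{e/q_v}$. Combining this with \eqref{eq:contract} and \eqref{eq:l1},
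\[
\dtv(t)\le e^{-\gamma t}\prod_{v\in V}\sqrt e\,\bigl(\sqrt{K/p_v}+8K\bigr)
\le\bigl(15K/\sqrt{p_{\min}}\bigr)^ne^{-\gamma t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Apply Lemma~\ref{lem:max} to $\pi/\|\pi\|_S$. Since $\pi(\cL F)=0$ and $c_m>0$, every $f_k$ is constant. Hence, $\|\pi\|_S=1$ for all $S$.

Now, let $T(\omega)\cq(\one{\omega\in A}-\pi(A))\pi(\omega)$. Then, $|T(\bigotimes_kf_k)|\le\pi(\bigotimes_k|f_k|)$, so $\|T\|_\star\le1$. The quantity to be bounded is $|Te^{t\cL}(A')|$. The claim follows from \eqref{eq:contract} and \eqref{eq:l1}, since $1+8K\sqrt{q_v}\le9\sqrt K$.
\end{proof}

\begin{rmk}[Larger Probabilities]
The argument given for $m\ge3$ in Lemma~\ref{lem:max} is also valid for $m=2$. Replace $4^{-|S|}$ by $b^{-|S|}$ in the norm. The factor $\frac{15}{16}$ becomes $1-b^{-2}$, and we may let $b\to\infty$. Since $\frac m2(1-(m-1)z)$ is concave in $m$, its minimum over $2\le m\le K$ is at an endpoint. So, for all $K\ge2$ and all $p\in(0,1)^V$,
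\begin{equation}\label{eq:general}
\gamma\min\bigl\{1-z,\ \tfrac12K(1-\max\nolimits_vp_v)\bigr\}\le\gap(\cL)\le\gamma.
\end{equation}
\end{rmk}

\subsection{Mixing}

We first prove Proposition~\ref{prop:ent}, and then deduce Theorem~\ref{thm:mix}. Throughout, $C$ denotes a constant which depends only on $\eta$, and which may change from line to line. Further dependence is shown by a subscript.

By a \emph{model}, we mean the hardcore measure on an induced subgraph of $G$, with positive fugacities no larger than those in Proposition~\ref{prop:ent}. We reuse the symbols $\mu$, $z_v$ and $q_v$ for the model at hand, but $d_v$ is always the degree in $G$. Since $(1+1/j)^{j+1}\le4$ for $j\ge1$, we have $q_c(d)\le4/d$. So, every model has
\[
q_v\le z_v\le q_v/\eta\le\Lambda/d_v\quad\text{where}\quad\Lambda\cq4/\eta.
\]
Write $W_v\cq\sum_{u\sim v}z_u$, $\rho_v\cq\rho(v\in\sigma)$ and $\mu_v\cq\mu(v\in\sigma)$. Then, $\mu_v=q_v\mu(U_v)\ge q_ve^{-W_v}$. Abbreviate $H\cq H(\rho\mid\mu)$ and $H_v\cq H_v(\rho\mid\mu)$.

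We make repeated use of the jointly convex function
\[
\phi(a,b)\cq a\log(a/b)-a+b=(a-b)^2\int_0^1\frac{(1-y)\,dy}{b+y(a-b)},
\]
with $\phi(0,0)\cq0$. It satisfies $\phi(a,b)\le\kl(a,b)$ and $\phi(a,b)\le(a-b)^2/b$. Also, $a\le6\phi(a,b)$ if $a\ge2b$. Restricting the integral to $y\le\frac12$ gives
\begin{equation}\label{eq:phi}
(a-b)^2\log(1+q/b)\le4q\,\phi(a,b)\quad\text{if}\quad a\le2q\ \text{ and }\ 0<b\le q.
\end{equation}

Let $\mathcal F$ be generated by the states of some vertices other than $v$, and let $\alpha\cq\rho(v\in\sigma\mid\mathcal F)$. By Jensen's inequality,
\begin{equation}\label{eq:defect}
\E_\rho\bigl[\phi\bigl(\alpha,q_v\rho(U_v\mid\mathcal F)\bigr)\bigr]\le H_v,
\quad\text{and so}\quad
\E_\rho\bigl[\alpha\one{\alpha>2q_v}\bigr]\le6H_v.
\end{equation}
Take $\mathcal F$ trivial. If $\rho_v>2q_v$, then $\phi(\rho_v,q_v)\le H_v$, because $\phi(a,\cdot)$ decreases on $(0,a]$. Moreover, $\phi(\rho_v,\mu_v)\le\phi(\rho_v,q_v)+\rho_vW_v$. Hence,
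\begin{equation}\label{eq:marg}
\phi(\rho_v,\mu_v)\le
\begin{cases}
(1+6W_v)H_v&\text{if }\rho_v>2q_v,\\
e^{W_v}(\rho_v-\mu_v)^2/q_v&\text{otherwise.}
\end{cases}
\end{equation}

The exact value of the threshold enters only in the next lemma. Call a function $g$ on subsets of $V$ \emph{$a$-Lipschitz} if $|g(\sigma\cup\{v\})-g(\sigma)|\le a_v$ for all $\sigma$ and $v$. For a set $S$ of vertices, let $\mu^S\cq\mu(\cdot\mid\sigma\cap S=\emptyset)$. For $u\notin S$, let
\[
r_u^S\cq\mu^S(u\in\sigma),\qquad
x_u^S\cq-\log\mu^{S\cup\{u\}}(U_u),\qquad
\ell_u^S(g)\cq\mu^S(g\mid u\in\sigma)-\mu^S(g\mid u\notin\sigma).
\]
Then, $0\le x_u^S\le W_u$ and $r_u^S/(1-r_u^S)=z_ue^{-x_u^S}$.

\begin{lem}[Influences]\label{lem:inf}
For every model and every $a\in[0,\infty)^V$, there are numbers $Y_u\ge0$ with
\[
\sum_uY_u\le C\sum_vd_vq_va_v^2
\quad\text{and}\quad
Y_u\le Cd_u\max_vq_va_v^2,
\]
such that $|\ell_u^S(g)|\le a_u+\sqrt{x_u^SY_u}$ for all $S$, all $u\notin S$ and all $a$-Lipschitz $g$.
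\end{lem}

\begin{proof}
For an ordered pair $u\sim v$, let $Y_{uv}$ be the supremum of $r_v^S\ell_v^S(g)^2$ over all $a$-Lipschitz $g$ and all $S$ which contain $u$ but not $v$. It is finite. Set $Y_u\cq\sum_{v\sim u}Y_{uv}$.

Let $v_1,\dots,v_j$ be the neighbours of $u$ outside $S$. Put $S_i\cq S\cup\{u,v_1,\dots,v_{i-1}\}$ and $r_i\cq r_{v_i}^{S_i}$. Then, $\mu^S(g\mid u\notin\sigma)=\mu^{S_1}(g)$, whilst $\mu^S(g\mid u\in\sigma)$ is within $a_u$ of $\mu^{S_{j+1}}(g)$. Also, $\mu^{S_i}(g)-\mu^{S_{i+1}}(g)=r_i\ell_{v_i}^{S_i}(g)$. Telescoping and applying Cauchy--Schwarz,
\begin{equation}\label{eq:rec}
|\ell_u^S(g)|\le a_u+\Bigl(\sum_ir_i\Bigr)^{1/2}\Bigl(\sum_iY_{uv_i}\Bigr)^{1/2}.
\end{equation}
Let $\Pi\cq\prod_i(1-r_i)=e^{-x_u^S}$. Then, $\sum_ir_i\le x_u^S$, which gives the bound on $\ell_u^S(g)$.

It remains to bound the $Y_u$. Suppose that $S$ contains a neighbour of $u$, so that $j\le b\cq d_u-1$. We claim that, if $b\ge1$, then
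\begin{equation}\label{eq:tree}
r_u^S\sum_ir_i\le(1-\eta)/b.
\end{equation}
For $b=1$, this holds because $r_u^S\le q_u\le1-\eta$. For $b\ge2$, let $t\cq\frac1b\sum_ir_i$ and $z_c\cq b^b/(b-1)^{b+1}$; so, $q_c(d_u)=z_c/(1+z_c)$. We have $\Pi\le(1-t)^b$ by the AM--GM inequality. The maximum of $(1-t)^b(b^2t-1)$ on $[0,1]$ is $1/z_c$, attained at $t=1/b$. Hence, $z_c\Pi(b^2t-1)\le1$, and so
\[
r_u^S=\frac{q_u\Pi}{1-q_u(1-\Pi)}\le(1-\eta)\frac{z_c\Pi}{1+z_c\Pi}
\quad\text{gives}\quad
b^2t\,r_u^S\le1-\eta.
\]
This is \eqref{eq:tree}.

Multiply \eqref{eq:rec} by $(r_u^S)^{1/2}$ and square, using $(x+y)^2\le\frac2\eta x^2+(1-\frac\eta2)^{-1}y^2$. By \eqref{eq:tree},
\[
Y_{wu}\le\frac2\eta\,q_ua_u^2+\frac{1-\eta/2}{d_u-1}\sum_{v\sim u,\,v\ne w}Y_{uv}
\quad\text{for all}\quad w\sim u,
\]
where the last term is absent if $d_u=1$. Taking the maximum over ordered pairs gives $\max Y_{wu}\le4\eta^{-2}\max_uq_ua_u^2$. If we sum over them instead, then each $Y_{uv}$ appears at most $d_u-1$ times on the right. This gives $\sum Y_{wu}\le4\eta^{-2}\sum_ud_uq_ua_u^2$.
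\end{proof}

We turn this into a transport inequality. Fix an ordering of the vertices. Let $\alpha_u$ and $\beta_u$ be the probabilities that $u\in\sigma$ under $\rho$ and $\mu$, respectively, given the states of the earlier vertices. Let $h_u\cq\E_\rho[\kl(\alpha_u,\beta_u)]$. By the chain rule, $\sum_uh_u=H$.

\begin{lem}[Transport]\label{lem:transport}
If $g$ is $a$-Lipschitz and $Y$ is as in Lemma~\ref{lem:inf}, then
\[
\rho(g)-\mu(g)\le6\sum_u\bigl(a_u+\sqrt{W_uY_u}\bigr)H_u+C\sum_u\sqrt{q_u(a_u^2+Y_u)\,h_u}.
\]
\end{lem}

\begin{proof}
Reveal the vertices in order, and telescope the conditional $\mu$-expectation of $g$. This gives
\[
\rho(g)-\mu(g)=\sum_u\E_\rho[(\alpha_u-\beta_u)\ell_u].
\]
Here, the integrand is zero if $u$ has an earlier neighbour in $\sigma$. Otherwise, $\ell_u\cq\ell_u^S(g(\cdot\cup\tau))$, where $\tau$ is the set of earlier vertices in $\sigma$, and $S$ consists of all earlier vertices together with the neighbours of $\tau$. In this case, $\beta_u=r_u^S$. Write $x_u\cq x_u^S$.

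By \eqref{eq:defect} and Lemma~\ref{lem:inf}, the event $\alpha_u>2q_u$ contributes at most $6(a_u+\sqrt{W_uY_u})H_u$. Off this event, we use \eqref{eq:phi}. Since $q_u/\beta_u\ge\max\{1,\eta e^{x_u}\}$, it gives
\[
(1+x_u)(\alpha_u-\beta_u)^2\le Cq_u\kl(\alpha_u,\beta_u).
\]
On the other hand, $\ell_u^2\le(1+x_u)(a_u^2+Y_u)$. So, $(\alpha_u-\beta_u)^2\ell_u^2\le Cq_u(a_u^2+Y_u)\kl(\alpha_u,\beta_u)$. Jensen's inequality finishes the proof.
\end{proof}

Next, we describe the thinning. Let $s\in(0,1]^V$. Given $\sigma$, let $R$ contain each $v\in\sigma$ independently with probability $1-s_v$. Let $\rho[R]$ and $\mu[R]$ be the laws of $\sigma\setminus R$ given $R$, when $\sigma\sim\rho$ and $\sigma\sim\mu$, respectively. Then, $\mu[R]$ is the model with fugacities $s_vz_v$ on the vertices which are neither in nor adjacent to $R$. Let
\[
\Psi(s)\cq\E_\rho\bigl[H(\rho[R]\mid\mu[R])\bigr].
\]

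\begin{lem}[Thinning]\label{lem:thin}
The function $\Psi$ is smooth, $\Psi(1,\dots,1)=H$ and $\Psi(s)\to0$ as $s\to0$. Further,
\[
s_v\,\partial_v\Psi(s)=\E_\rho\bigl[\phi(\rho[R]_v,\mu[R]_v)\bigr]
\quad\text{and}\quad
\E_\rho\bigl[H_v(\rho[R]\mid\mu[R])\bigr]\le C\sqrt{s_v}\,H_v.
\]
Both integrands are read as $0$ if $v$ is in or adjacent to $R$.
\end{lem}

\begin{proof}
By the chain rule, $H-\Psi(s)$ is the relative entropy between the two laws of $R$. Under $\rho$, the probability of $R$ is $\prod_{v\in R}(1-s_v)$ times a polynomial in $s$ with non-negative coefficients, and similarly under $\mu$. The first factor cancels in the likelihood ratio. The first three claims follow.

To lower $s_v$ to $(1-\eps)s_v$, add $v$ to $R$ with probability $\eps$ if $v\in\sigma\setminus R$. Given the new set, the old one carries no further information about $\sigma$. So, by the chain rule, $\Psi$ drops by $\E_\rho[\kl(\eps\rho[R]_v,\eps\mu[R]_v)]$. Dividing by $\eps$ and letting $\eps\downarrow0$ gives the derivative.

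For the last claim, condition on $\sigma\setminus\{v\}$; we may assume that $U_v$ holds. Let $\alpha$ be the conditional $\rho$-probability that $v\in\sigma$. Drop the subscript $v$, and write $t\cq1-s$ and $m\cq q+y(\alpha-q)$. The conditional contribution to $H_v$ is $\kl(\alpha,q)$. By the chain rule and Taylor's formula, the contribution after thinning is
\[
\kl(\alpha,q)-\kl(t\alpha,tq)
=s\kl(\alpha,q)+(\alpha-q)^2\int_0^1\frac{st\,(1-y)\,dy}{(1-m)(1-tm)}.
\]
Now, $1-tm\ge\sqrt{s(1-m)}$ and $1-m\ge\eta(1-y)$. So, the integral is at most $2\eta^{-3/2}\sqrt s$. Finally, $2(\alpha-q)^2\le\kl(\alpha,q)$ by Pinsker's inequality.
\end{proof}

This suffices for models in which only one scale of degrees is present.

\begin{lem}[One Scale]\label{lem:one}
If $z_ud_v\le M$ for all vertices $u$ and $v$ of a model, then $H\le C_M\sum_vH_v$.
\end{lem}

\begin{proof}
We first show that any model with $z_ud_v\le sM$ for all $u$ and $v$, where $s\in(0,1]$, satisfies
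\begin{equation}\label{eq:one}
\sum_v\phi(\rho_v,\mu_v)\le C_M\Bigl(sH+\sum_vH_v\Bigr).
\end{equation}
Let $\theta_v\cq\rho(U_v)-\mu(U_v)$ and $\Sigma\cq\sum_vq_v\theta_v^2$. If $\rho_v\le2q_v$, then $(\rho_v-q_v\rho(U_v))^2\le6q_vH_v$, by \eqref{eq:phi} and \eqref{eq:defect}. Also, $W_v\le M$. So, by \eqref{eq:marg}, the left-hand side of \eqref{eq:one} is at most $C_M(\Sigma+\sum_vH_v)$.

We have $\Sigma=\rho(g)-\mu(g)$ for $g\cq\sum_vq_v\theta_v\one{U_v}$. This function is $a$-Lipschitz with $a_u\cq\sum_{v\sim u}q_v|\theta_v|\le M$. By Cauchy--Schwarz, $a_u^2\le sM\sum_{v\sim u}q_v\theta_v^2$, and so $\sum_uq_ua_u^2\le s^2M^2\Sigma$. Lemma~\ref{lem:inf} now gives $Y_u\le C_M$ and $\sum_uq_u(a_u^2+Y_u)\le C_Ms^2\Sigma$. By Lemma~\ref{lem:transport},
\[
\Sigma\le C_M\sum_uH_u+C_Ms\sqrt{\Sigma H}.
\]
Hence, $\Sigma\le C_M(s^2H+\sum_uH_u)$, which proves \eqref{eq:one}.

Now, let $\psi(s)\cq\Psi(s,\dots,s)$. Apply \eqref{eq:one} to the thinned models. By Lemma~\ref{lem:thin},
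\[
\psi'(s)\le C_M\Bigl(\psi(s)+s^{-1/2}\sum_vH_v\Bigr).
\]
Since $\psi(0+)=0$, Gr\"onwall's inequality gives $H=\psi(1)\le C_M\sum_vH_v$.
\end{proof}

With many scales, we cannot afford to lose a large factor at each one. The point of the next lemma is that the coefficient of $H$ is small.

\begin{lem}[Low-Degree Vertices]\label{lem:light}
Let $D\ge1$. If a model has $z_u\le\Lambda/\max\{d_u,D\}$ for all $u$, then
\[
\sum_{v:\,d_v\le D}\phi(\rho_v,\mu_v)\le\tfrac14H+C\sum_u(1+d_u/D)H_u.
\]
\end{lem}

\begin{proof}
Let $\theta_v\cq(\rho_v-\mu_v)/q_v$ if $d_v\le D$ and $\rho_v\le2q_v$. Let $\theta_v\cq0$ otherwise, and put $\Sigma\cq\sum_vq_v\theta_v^2$. We have $W_u\le\Lambda d_u/D$ for all $u$. So, by \eqref{eq:marg}, the left-hand side is at most $C(\Sigma+\sum_vH_v)$.

This time, $\Sigma=\rho(g)-\mu(g)$ for $g\cq\sum_v\theta_v\one{v\in\sigma}$, which is $a$-Lipschitz with $a_v\cq|\theta_v|\le2$. Lemma~\ref{lem:inf} gives $\sum_uY_u\le CD\Sigma$ and $Y_u\le Cd_u/D$. In particular,
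\[
a_u+\sqrt{W_uY_u}\le C(1+d_u/D).
\]
Let $b\ge1$ be a constant, chosen below. Call $u$ \emph{heavy} if $d_u>bD$, and put the heavy vertices first in the ordering. They have $a_u=0$ and $q_u\le\Lambda/(bD)$. Hence,
\[
\sum_{u\text{ heavy}}q_u(a_u^2+Y_u)\le C\Sigma/b
\quad\text{and}\quad
\sum_{u\text{ not heavy}}q_u(a_u^2+Y_u)\le C\Sigma.
\]
The sum of $h_u$ over the heavy vertices is at most $H$. The sum over the others is the average relative entropy of their joint state, given that of the heavy ones. The conditioned measure is a model to which Lemma~\ref{lem:one} applies with $M=\Lambda b$. So, this second sum is at most $C_b\sum_uH_u$. By Lemma~\ref{lem:transport} and Cauchy--Schwarz,
\[
\Sigma\le C\sum_u(1+d_u/D)H_u+C\sqrt{\Sigma H/b}+C_b\Bigl(\Sigma\sum_uH_u\Bigr)^{1/2}.
\]
Therefore, $\Sigma\le CH/b+C_b\sum_u(1+d_u/D)H_u$. Choose $b$ large enough, in terms of $\eta$ only.
\end{proof}

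\begin{proof}[Proof of Proposition~\ref{prop:ent}]
For $D\in[\delta,\Delta]$, let $s_v(D)\cq\min\{1,d_v/D\}$ and $\psi(D)\cq\Psi(s(D))$. Then, $\psi(\delta)=H$. The thinned fugacities are at most $\Lambda/\max\{d_v,D\}$, so Lemma~\ref{lem:light} applies to the thinned models. Let $\Theta\cq\sum_u(d_u/\delta)H_u$, and note that
\[
(1+d_u/D)\sqrt{s_u(D)}\le2(d_u/\delta)\sqrt{\delta/D}.
\]
By Lemmas~\ref{lem:thin} and~\ref{lem:light}, for all but finitely many $D$,
\[
-D\psi'(D)=\sum_{v:\,d_v<D}\E_\rho\bigl[\phi(\rho[R]_v,\mu[R]_v)\bigr]
\le\tfrac14\psi(D)+C\sqrt{\delta/D}\;\Theta.
\]
Equivalently, the derivative of $(D/\delta)^{1/4}\psi(D)$ is at least $-C(\delta/D)^{1/4}\Theta/D$. Integrating,
\[
H\le(\Delta/\delta)^{1/4}\psi(\Delta)+C\Theta.
\]
At $D=\Delta$, Lemma~\ref{lem:one} applies with $M=\Lambda$. With Lemma~\ref{lem:thin}, it gives $\psi(\Delta)\le C\sqrt{\delta/\Delta}\,\Theta$.
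\end{proof}

It remains to pass from one colour to $K$. We show that a colour class forgets its starting state even if we are told everything which drives the other classes.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
If $K>2n$, then \eqref{eq:OT} applies. So, assume that $K\le2n$. The total update rate is $n$. By Proposition~\ref{prop:ent},
\begin{equation}\label{eq:kappa}
\kappa H(\rho\mid\mu)\le\sum_v\lambda_vH_v(\rho\mid\mu)\quad\text{for all }\rho,
\quad\text{where}\quad
\kappa\cq\frac{\delta}{C\bar d}\le\min_v\lambda_v.
\end{equation}

\emph{One colour.} Every clock rings by time $t$, except with probability at most $ne^{-\kappa t}$. Given that they all do, the one-colour chain is at $\sigma$ with probability at most $\prod_{v\in\sigma}q_v\le\eta^{-n}\mu(\sigma)$. Indeed, the last update of each $v\in\sigma$ must propose this colour. So, the conditional law has relative entropy at most $n\log(1/\eta)$.

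An update at $v$ lowers $H$ by $H_v$. By \eqref{eq:kappa} and convexity, $H$ then decays at rate $\kappa$. Hence, by Pinsker's inequality, the one-colour chain is within total-variation distance
\[
\eps_1\cq ne^{-\kappa t}+\sqrt{n\log(1/\eta)}\,e^{-\kappa t/2}
\]
of $\mu$ at time $2t$, from any start.

\emph{Hidden coins.} Fix a colour $k$. Generate each update, at $v$ say, from an independent coin $\xi\sim\mathrm{Bernoulli}(q_v)$ and an independent flag. The flag reads `hidden' with probability $\eta$, and `public' otherwise.
\begin{itemize}
\item If $\xi=1$, then propose $k$.
\item If $\xi=0$ and the update is hidden, then propose nothing.
\item If $\xi=0$ and the update is public, then use an auxiliary variable to propose at most one other colour, each with probability $q_v/((1-\eta)(1-q_v))$.
\end{itemize}
This is possible because $p_v\le1-\eta$, and it gives the correct law. The \emph{record} of an update consists of its vertex, its flag, its auxiliary variable and, if it is public, its coin. The records determine how all colour classes other than $k$ evolve.

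Let $\sigma^j$ be class $k$ after $j$ updates, started from $\sigma^0\sim\mu$. Let $Q_1,Q_2,\dots$ be the records. Consider the mutual information
\[
J_j\cq\mathrm I(\sigma^0;\,\sigma^j,Q_1,\dots,Q_j).
\]
Then, $J_0\le n\log2$. Let $O\cq(\sigma^{j+1},Q_2,\dots,Q_{j+1})$, and let $\xi_1$ be the first coin. Since $Q_1$ is independent of $\sigma^0$,
\[
J_{j+1}=\mathrm I(\sigma^0;O\mid Q_1)
\le\mathrm I(\sigma^0,Q_1;O)
=\mathrm I(\sigma^0,Q_1,\xi_1;O)-\mathrm I(\xi_1;O\mid\sigma^0,Q_1).
\]
The triple $(\sigma^0,Q_1,\xi_1)$ determines $\sigma^1$, and it affects $O$ only through $\sigma^1$. Also, $\sigma^1\sim\mu$. So, the first term on the right is $\mathrm I(\sigma^1;O)=J_j$. This equals $\E[H(\rho^O\mid\mu)]$, where $\rho^O$ is the law of $\sigma^1$ given $O$.

For the second term, condition on the first update being hidden and at $v$, which has probability $\eta\lambda_v/n$. It is then an ordinary resampling of $v$, so $(\sigma^1,O)$ keeps its law. The conditional information is
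\[
\mathrm I\bigl(\one{v\in\sigma^1};\,O\bigm|\sigma^1\setminus\{v\}\bigr)=\E[H_v(\rho^O\mid\mu)].
\]
By \eqref{eq:kappa}, $J_{j+1}\le(1-\eta\kappa/n)J_j$.

The number of updates by time $t$ is Poisson with mean $nt$. Let $Q$ be the list of their records, and let $P^Q$ be the transition kernel of class $k$ over this time, given $Q$. Define
\[
\zeta(\sigma)\cq\E\bigl[\tv{P^Q(\sigma,\cdot)-\mu P^Q}\bigr]\in[0,1].
\]
By symmetry, $\zeta$ does not depend on $k$. The bound on $J_j$ and Pinsker's inequality give $\mu(\zeta)\le\sqrt n\,e^{-\eta\kappa t/2}$.

\emph{Changing one class at a time.} Extend the dynamics to all $K$-tuples of independent sets, disjoint or not. An update at $v$ removes $v$ from every set, and adds it to the proposed one if the result is independent. Suppose that two initial tuples $x$ and $y$ differ only in coordinate $k$. Given $Q$, their other coordinates at time $t$ are equal and non-random. So, their laws at time $t$ are within distance $\zeta(x_k)+\zeta(y_k)$. By the triangle inequality, the distance for arbitrary $x$ and $y$ is at most $\sum_k(\zeta(x_k)+\zeta(y_k))$.

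Apply this with $x$ the colour classes of $X^{2t}$ and $y$ those of a sample from $\pi$. The bound involves only one class at a time. So, by Lemma~\ref{lem:class},
\[
\dtv(3t)\le K\bigl(\eps_1+2\mu(\zeta)\bigr)\le Cn^2e^{-\eta\kappa t/2}.
\]
The theorem follows from the definition of $\kappa$.
\end{proof}

\section{Discussion: Probabilities Close to One and Other Update Rates}

We do not know whether the hypothesis of Theorem~\ref{thm:gap} can be removed. Without it, we have only \eqref{eq:general}, and the lower bound there vanishes as $\max_vp_v\to1$. The obstacle is visible in Lemma~\ref{lem:max}. If $p_v=1$, then the proposals for any $K-1$ colours determine those for the last, and the constant $c_K$ is zero. The same obstacle is the reason for requiring $p_v\le1-\eta$ in Theorem~\ref{thm:mix}.

Theorem~\ref{thm:mix} is also tied to degree-proportional rates. It is natural to ask whether unit rates give mixing time $O(\log n)$ under the same local condition. We have not proved this. The star shows that it cannot follow from an unweighted version of Proposition~\ref{prop:ent}.

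\end{document}
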